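# The Memory Needed for an Unknown Horizon: Exact Last-Iterate Exponents under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A run that may be stopped at any moment needs all of its iterates to be good. Under gradient noise with only a bounded $p$th moment, $1<p\le2$, Peng, Tang and Jia (2026) showed that clipped SGD pays a polynomial price for this, while momentum with memory proportional to $t$ does not. We determine the price for every memory length in between.

Under finite variance, the optimal time-uniform exponent with memory $t^a$ is $\max\{2/5,(2+a)/6\}$ on smooth convex objectives and $(2+a)/6$ on Lipschitz ones. The lower bound permits arbitrary update directions and covers Adam and moving averages of the weights. Hence the statistical rate requires memory $t^{1-o(1)}$. The exponent $(2+a)/6$ is attained in every dimension by a clipped heavy-ball method that *raises* its step size after a gradient spike.

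The same device settles the confidence cost at a fixed time. Horizon-free clipped SGD attains $\tilde O(\delta^{-1/4}t^{-1/2})$, and the power $1/4$ is optimal. All results extend to every $p\in(1,2]$.

## 1 Introduction

Optimizers forget. A momentum buffer, a minibatch or a moving average of the weights lets each gradient act for a limited number of rounds. We ask how long this period must be when the stopping time is unknown and the noise is heavy-tailed.

Write
$$\alpha=\frac{p-1}{p},\qquad q=\frac1\alpha,\qquad \beta_p=\frac{2(p-1)}{3p-1}=\frac1{q+1/2}.$$
Given the horizon $T$, no memory is needed: the last iterate of clipped SGD has the statistically optimal error $O(T^{-\alpha})$ with high probability (Liu, 2026; Jiang et al., 2026). Without the horizon, Peng et al. (2026) proved that the best exponent of clipped SGD valid at all times is $\beta_p<\alpha$. Heavy-ball momentum with $1-\beta_t\asymp1/t$ restores $\alpha$.

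Little was known between these extremes. For $1-\beta_t\gtrsim t^{-a}$ with $a<1$, their Theorems 7 and 8 exclude exponents above $(1+a)\beta_p$ and, in high dimension, above $\max\{\beta_p,a\}$. Neither barrier excludes the statistical rate once $a\ge\alpha$, and no method in this class was known to beat $\beta_p$. Their Appendix C asks for the true exponent, for lower bounds with general update directions, and for the exact confidence cost at a fixed time.

### 1.1 Main Results

We answer these three questions. Define
$$\varphi(a)=\frac{1+a\alpha}{1+q},\qquad r^\star(a)=\begin{cases}\max\{\beta_p,\varphi(a)\}&\text{for smooth objectives},\\ \varphi(a)&\text{for Lipschitz objectives}.\end{cases}$$

Among all rules with memory $t^a$, **the optimal time-uniform exponent is $r^\star(a)$** (Theorems 2 and 3). The lower bound is one-dimensional. The upper bound is dimension-free and stays within the heavy-ball class of Peng et al. Since $\varphi(a)<\alpha$ for $a<1$, every polynomial shortening of the memory costs a polynomial factor in the rate.

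At a fixed time, momentum with memory $t^a$ attains $\tilde O(\delta^{-c}t^{-r})$ for $r\in(r^\star(a),\alpha]$ exactly when $c$ is at least
$$c^\star(r,a)=\alpha^2\,\frac{r-r^\star(a)}{\alpha-r^\star(a)}\tag{1}$$
(Theorems 4 and 5). Here $\tilde O$ hides factors polylogarithmic in $t/\delta$.

| Smooth objectives, $p=2$ | Previously attained | Previous barrier | This paper |
|---|---|---|---|
| Time-uniform exponent, memory $t^a$, $a<1$ | $2/5$ | $\max\{2/5,a\}$ | $\max\{2/5,(2+a)/6\}$ |
| Memory for $t^{-1/2}$ at all times | $t$ | $t^{1/2}$ | $t^{1-o(1)}$ is necessary |
| Confidence factor of clipped SGD at rate $t^{-1/2}$ | $\delta^{-1/2}$ | $\delta^{-1/10}$ | $\delta^{-1/4}$ |

*Table 1: The two middle columns are due to Peng et al. (2026).*

Where do these exponents come from? A slope $\epsilon$ may show itself only through $N\epsilon^q$ spikes in $N$ rounds. Each spike must then move the iterate by $\rho=1/(N\epsilon^q)$. An opposing slope $\epsilon/\rho$ makes this move harmful, and the oracle can conceal that slope for $(\rho/\epsilon)^q$ rounds.

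A rule that is safe at all times must therefore spread the move over that many rounds. With memory $N^a$, this forces $\epsilon\gtrsim N^{-\varphi(a)}$. Smoothness helps only by making moves of length $\sqrt\epsilon$ harmless, which gives $\beta_p$. A rule that moves at once is instead wrong on a fraction $\rho^q$ of the rounds, and setting $\rho^q=\delta$ gives $\epsilon=\delta^{-\alpha^2}N^{-\alpha}$.

### 1.2 Techniques and Organization

The upper bounds face a conflict. Reacting to a concealed slope in time needs a large step size, while controlling the clipping bias over the whole run needs a small one. We use a scalar *debt*, which a large step creates and subsequent step sizes repay. Larger step sizes generate further debt, but we keep this feedback subcritical. The resulting noise bound holds on all time intervals at once (Lemma 7), and both upper bounds follow from it.

Sections 3 and 4 state the results. Appendix A covers earlier work, Appendix B lists open problems, and Appendices C–G contain the proofs.

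## 2 Problem Setting

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$. In the *smooth class*, $\nabla f$ is $L$-Lipschitz. In the *Lipschitz class*, $f$ is $L$-Lipschitz.

**Assumption 2 (Oracle).** Let $\mathbb E_{t-1}$ denote expectation given the past. The response $g_t$ at $x_t$ satisfies $\bar g_t:=\mathbb E_{t-1}g_t\in\partial f(x_t)$ and $\mathbb E_{t-1}\|g_t-\bar g_t\|^p\le\sigma^p$.

Put $G=\sigma+2LR$ in the smooth class and $G=\sigma+L$ in the Lipschitz class. Let $\operatorname{clip}(\cdot,\lambda)$ be the projection onto the centered Euclidean ball of radius $\lambda$.

A *rule* computes $x_{t+1}$ measurably from $g_1,\dots,g_t$ and an independent seed. It may know $p,L,R,\sigma,\delta$, but no horizon. In lower bounds we take $x_1=0$ and $L=R=\sigma=1$.

**Definition 1 (Memory).** Let $0\le a<1$. Each condition below is required for some integers $1\le M_N\le N^{a+o(1)}$, for all large $N$, and for every seed.

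1. A rule has *memory $t^a$* if, on every one-dimensional history with $g_t\in\{0,-A\}$ and $0<A\le N$,
$$\sum_{t\le N,\ t\text{ idle}}\Big(x_{t+1}-\max_{i\le t}x_i\Big)_+\le\frac1N .$$
Round $t$ is *idle* if $g_i=0$ for all rounds $i\in(t-M_N,t]$.
2. A rule has *span memory $t^a$* if, in every dimension and on every history with $\|g_t\|\le N$,
$$\sum_{t\le N}\operatorname{dist}\big(x_{t+1}-x_t,\ \operatorname{span}\{g_i:t-M_N<i\le t\}\big)\le\frac1N .$$
For a family of rules indexed by $\delta$, we require this uniformly over $\delta\ge1/N$.

The second condition implies the first. Neither limits what the rule stores or computes. For example, consider
$$v_{t+1}=\beta_tv_t+\operatorname{clip}(g_t,\lambda_t),\qquad x_{t+1}=x_t-P_tv_{t+1},\qquad v_1=0.\tag{2}$$
Let the controls be adaptive, with $\lambda_t\le\infty$, $\beta_t\in[0,1]$, $1-\beta_t\ge ct^{-a}$ for large $t$, and matrices $P_t$ of polynomially bounded norm. Gradients older than $N^a\log^2N$ rounds then have superpolynomially small weight, so (2) has memory $t^a$.

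This includes Adam with positive damping and any second-moment schedule. Contracting weight decay toward $x_1$ preserves the property. Scalar $P_t=\eta_t$ gives the heavy-ball class of Peng et al., which has span memory $t^a$. *Gradient-only rules*, $x_{t+1}=x_t-c_tg_t$, have span memory $t^0$.

We use one external result. In the smooth class, Theorem 2 of Peng et al. (2026) gives a deterministic schedule for clipped SGD such that, with probability at least $1-\delta$, for all $t\ge1$,
$$f(x_{t+1})-f^\star\le C_pGR\,t^{-\beta_p}\log^4(100t^2/\delta),\qquad \|x_{t+1}-x^\star\|\le R\log(100/\delta).\tag{3}$$

## 3 Limited Memory: Time-Uniform Guarantees

### 3.1 A Horizon-Free Upper Bound

Rescale $x$, $g$ and $f$ by $R$, $G$ and $GR$, so that $R=G=1$. For $N=1,2,4,\dots$, the rounds $N,\dots,2N-1$ form an *epoch*. Put $\ell=c_0\lceil\log_2(2N/\delta)\rceil$, where the integer $c_0$ is a large absolute constant. Given a radius $\rho\le\ell^{-4}$ and an integer $H\ge0$, set
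$$\kappa=(\ell^8\rho N)^{-\alpha},\qquad\gamma_0=\rho\kappa^{q-1}.$$
Number the rounds of the epoch from $1$ to $N$. Start from the current iterate with $z_1=x_1$ and debt $D_1=0$, and run
$$\begin{gathered}s_t=\operatorname{clip}(\gamma_tg_t,\rho),\qquad z_{t+1}=z_t-s_t,\qquad x_{t+1}=\frac{Hx_t+z_{t+1}}{H+1},\\ D_{t+1}=\max\{D_t-8\kappa\gamma_t,\ \|s_t\|^2\}.\end{gathered}\tag{4}$$
For memory $t^a$, choose
$$\begin{gathered}H=\min\Big\{\lceil N^a\rceil,\Big\lfloor\frac N{8\ell^{4q}}\Big\rfloor\Big\},\qquad n=\ell^4H,\qquad\rho=\Big(\frac{8H}{\ell^4N}\Big)^{1/(q+1)},\\ \gamma_t=\max\Big\{\gamma_0,\frac{D_t}{8\kappa n}\Big\}.\end{gathered}\tag{5}$$
If (5) gives $H=0$, skip the epoch by keeping the iterate fixed.

**Theorem 2 (Time-uniform upper bound).** *Let Assumptions 1 and 2 hold, in either class, and let $a\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the method (4)–(5) satisfies, for all $t\ge1$, $\|x_{t+1}-x^\star\|\le2R$ and*
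$$f(x_{t+1})-f^\star\le C\,GR\,t^{-\varphi(a)}\log^9(2t/\delta),$$
*where $C$ is an absolute constant.*

With $v_{t+1}=x_t-z_{t+1}$, the method has the form (2) with $P_t=1-\beta_t=1/(H+1)$ and $\lambda_t=\|s_t\|$. The exception is the first round of each epoch, where $\beta_t=0$. The identity $s_t=\operatorname{clip}(g_t,\|s_t\|)$ uses $\gamma_t\le1$, which is shown in Appendix C. Thus $1-\beta_t\ge t^{-a}/3$ throughout. Together with (3), Theorem 2 attains $r^\star(a)$.

### 3.2 A Matching Lower Bound for Arbitrary Update Directions

**Theorem 3 (Time-uniform lower bound).** *Fix either class, a rule with memory $t^a$, and $r>r^\star(a)$. For all $C>0$, $k\ge0$ and $\delta<1$, there is a one-dimensional instance with i.i.d. convex sample losses such that*
$$\mathbb P\{\exists t\ge1:\ f(x_{t+1})-f^\star>Ct^{-r}\log^k(et)\}>\delta .$$

*Idea of the proof.* A shallow descent ends at a wall whose position is unknown. Rare spikes reveal the descent, and an independent rare event reveals the wall. We make the wall gentle enough to stay unseen for $M_N$ rounds, so the rule completes its response to a spike without feedback. Appendix E gives the proof, and Remark 10 extends it to averaged outputs.

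## 4 Limited Memory: Fixed-Time Guarantees

The debt also helps without momentum. Run (4) with
$$H=0,\qquad\rho=\delta^\alpha\ell^{-4},\qquad\gamma_t=\begin{cases}\gamma_0,&D_t\le16\kappa^2,\\ \kappa^{q-1}D_t^{1-q/2},&D_t>16\kappa^2,\end{cases}\tag{6}$$
and skip the epochs in which $\kappa>1$. This is clipped SGD with adaptive step sizes and thresholds.

**Theorem 4 (Fixed-time upper bound).** *In either class, for every $\delta\in(0,1)$ and every deterministic $t\ge1$, the method (4), (6) satisfies with probability at least $1-\delta$*
$$f(x_{t+1})-f^\star\le C\,GR\,\delta^{-\alpha^2}t^{-\alpha}\log^8(2t/\delta),$$
*where $C$ is an absolute constant.*

**Theorem 5 (Exact confidence cost).** *Fix either class, $a\in[0,1)$, $r\in(r^\star(a),\alpha]$ and $c\ge0$. The following are equivalent.*

1. *There are constants $C,k$ and a family of rules with span memory $t^a$ such that, for all $\delta$, all $t$ and all instances in all dimensions,*
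$$\mathbb P\{f(x_{t+1})-f^\star>C\delta^{-c}t^{-r}\log^k(et/\delta)\}\le\delta .$$
2. *$c\ge c^\star(r,a)$, as defined in (1).*

*In the smooth class with $a=0$, the family can be taken to be gradient-only.*

For gradient-only rules on smooth objectives, Peng et al. placed the optimal power between $r-\beta_p$ and $\frac{3p-1}{p-1}(r-\beta_p)$. By Theorem 5 it equals
$$\frac{3p-1}{p}\,(r-\beta_p),$$
so neither end of their interval is tight.

## 5 Discussion

*Implications.* In the worst case, a momentum or averaging window must grow almost linearly in time to give the statistical rate at every stopping time. Preconditioning cannot substitute for this. On smooth objectives, memory up to $t^{p/(3p-1)}$ does not improve the exponent at all.

*Scope.* Our bounds match in their polynomial exponents, and we have not optimized constants or logarithms. The lower bounds use the oracle model under which both our upper bounds and (3) are proved. Unlike the hard instances of Peng et al., ours have noise that depends on the query point, and their sample losses are not $1$-smooth.

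## A Related Work

*Unknown horizons.* An unknown horizon costs only logarithmic factors in expectation (Kornowski and Shamir, 2026) or under sub-Gaussian noise (Li et al., 2026). Under finite variance, Ou et al. (2026) identify the almost sure exponents of unclipped SGD with predictable steps. These are $1/3$ on unconstrained smooth problems and $1/4$ on nonsmooth ones.

*Sources of the techniques.* Rare spikes and averaging over translated targets come from Peng et al. (2026), who build on an overshoot construction of Kornowski and Shamir (2024). Revealing a gradient only with small probability is a classical device (Nemirovski and Yudin, 1983; Arjevani et al., 2023). Orthogonal noise appears in Drori and Shamir (2020) and in Peng et al. We add the concealed wall and its multiscale version.

The two-sequence form of heavy-ball momentum (Polyak, 1964) follows Cutkosky (2019) and Defazio (2020), and its energy function is classical. Lemma 8 adapts the suffix averages of Shamir and Zhang (2013). The debt resembles the decaying maximum in AdaMax (Kingma and Ba, 2015), which uses it to lower the step size.

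## B Open Problems

We do not know the exponents when the noise is required to be additive, or the fixed-time confidence cost in a fixed dimension. It is also open whether a deterministic schedule, or one without a confidence input, attains $\varphi(a)$ when $\beta_p<\varphi(a)<\alpha$.

## C Estimates for the Debt Recursion

In Appendices C, D and F.1, $C$ denotes absolute constants that do not depend on $c_0$. Taking $c_0$ large makes $\ell$ exceed any such constant and gives $\ell^8N^2\le e^\ell$. Write $F_t=f(x_t)-f^\star$ and $u_t=z_t-x_t$.

*Localization.* On the ball $\mathcal B$ of radius $2$ around $x^\star$, the function $f$ is $1$-Lipschitz and $\mathbb E_{t-1}\|g_t\|^p\le1$. We may assume that both properties hold everywhere.

Indeed, replace $f$ by $\tilde f(x)=\min_{y\in\mathcal B}\{f(y)+\|x-y\|\}$. This preserves the minimum, the values on $\mathcal B$, and the subgradients of norm at most one there. From the first query outside $\mathcal B$ onward, return exact subgradients of $\tilde f$. The two runs agree until they leave $\mathcal B$, and on our success events the modified run never does.

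**Lemma 6 (Truncated sums).** *Let $\gamma_t,r_t>0$ and vectors $h_t$ with $\|h_t\|\le1$ be predictable, and put $W_t=\gamma_t\|g_t\|/r_t$. Let $y_t=c_t\gamma_tg_t$ be adapted, with $c_t\in[0,1]$, $\|y_t\|\le r_t$, and $c_t=1$ whenever $W_t\le1$. For a fixed interval $I$, each of*
$$\sum_I\min\{1,W_t\}^p\qquad\text{and}\qquad\sum_I\frac{\langle h_t,\gamma_t\bar g_t-y_t\rangle}{r_t}$$
*is at most $2\sum_I(\gamma_t/r_t)^p+\ell$, except with probability $e^{-\ell}$.*

**Proof.** Let $\xi_t$ be adapted with $|\xi_t|\le1$. Since $e^\xi\le1+\xi+\xi^2$, Markov's inequality for the exponential supermartingale gives
$$\sum_I\xi_t\le\sum_I\mathbb E_{t-1}(\xi_t+\xi_t^2)+\ell$$
except with probability $e^{-\ell}$. Apply this to $\min\{1,W_t\}^p$ and to $-\langle h_t,y_t\rangle/r_t$. In both cases $\xi_t^2\le W_t^p$. Also $\|\gamma_tg_t-y_t\|/r_t\le W_t^p$ and $\mathbb E_{t-1}W_t^p\le(\gamma_t/r_t)^p$. ∎

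Fix an epoch with $\kappa\le1$, and condition on a past for which $\|x_1-x^\star\|\le2$. The parameters satisfy
$$\kappa\gamma_0N=\ell^{-8},\qquad(\gamma_0/\rho)^{p-1}=\kappa,\qquad\gamma_0\le\min\{\rho,\kappa\},\qquad D_t\le\rho^2 .$$
Call predictable steps $\gamma_t\ge\gamma_0$ *admissible* if
$$\gamma_t>\gamma_0\quad\Longrightarrow\quad16\kappa\gamma_t\le D_t\ \text{ and }\ \gamma_t^{p-1}D_t^{1-p/2}\le\kappa .$$
Admissible steps satisfy $\gamma_t\le\kappa$, as substituting the first inequality into the second shows. When $\gamma_t>\gamma_0$, concavity of $D\mapsto D^{p/2}$ gives
$$D_{t+1}^{p/2}\le D_t^{p/2}-4\gamma_t^p+\|s_t\|^p,\qquad D_{t+1}\le D_t-8\kappa\gamma_t+\|s_t\|^2 .\tag{7}$$
When $\gamma_t=\gamma_0$, both inequalities hold without their negative terms.

For $I=[i,j]$, put $V_I=\max_{i\le t\le j+1}D_t+\kappa\gamma_0|I|$. Since $D_{t+1}\ge D_t-8\kappa\gamma_t$,
$$V_I\le\min\Big\{2\ell^{-8},\ D_{j+1}+9\kappa\sum_I\gamma_t\Big\}.\tag{8}$$

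**Lemma 7 (Noise on all intervals).** *For admissible steps, the following holds with probability at least $1-\delta/(8N)$. For every $I=[i,j]\subseteq[1,N]$ and $w\in\{x^\star,x_i\}$, we have $\sum_I\|s_t\|^2\le14\ell V_I$ and*
$$\tfrac12\|z_{j+1}-w\|^2+\sum_I\gamma_t\langle\bar g_t,z_t-w\rangle\le\tfrac12\|z_i-w\|^2+14\ell\sqrt{V_I}\,\max_I\|z_t-w\|+21\ell V_I .\tag{9}$$

**Proof.** Let $r$ range over the numbers $\rho2^{-k}$ in $[\gamma_0,\rho]$, and let $\zeta$ range over the powers of two in $[\sqrt{\kappa\gamma_0},2N+4]$. Apply Lemma 6 for every $I,w,r,\zeta$, with
$$r_t=r,\qquad y_t=\operatorname{clip}(\gamma_tg_t,r),\qquad h_t=\operatorname{clip}((z_t-w)/\zeta,1).$$
The total failure probability is at most $CN^2\ell^2e^{-\ell}\le\delta/(8N)$.

Fix $I$ and $w$, and put $X=\sum_I\gamma_t^p$ and $B=\kappa\gamma_0|I|\le1$. Take the least grid value
$$r\ge\max\Big\{\max_{i\le t\le j+1}\sqrt{D_t},\ \min\{\rho,|I|^{1/p}\gamma_0\}\Big\}.$$
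The square of the inner minimum is at most $\rho^{2-p}|I|\gamma_0^p=\rho B$, so $r\le2\sqrt{V_I}$. Either $|I|\gamma_0^p\le r^p$ or $r=\rho$. Hence
$$|I|\gamma_0^pr^{1-p}\le\max\{r,B\}\le2\sqrt{V_I}.$$

On $I$ we have $\|s_t\|\le\sqrt{D_{t+1}}\le r\le\rho$, so $s_t=y_t$. Therefore $\sum_I\|s_t\|^p\le2X+\ell r^p$. Summing the first inequality in (7) gives
$$4X\le r^p+4|I|\gamma_0^p+2X+\ell r^p .$$
Thus $X\le2|I|\gamma_0^p+\ell r^p$, and $Y:=2Xr^{1-p}+\ell r\le7\ell\sqrt{V_I}$. In particular, $\sum_I\|s_t\|^2\le rY\le14\ell V_I$.

Let $Z=\max_I\|z_t-w\|$. Since $x_i$ is a convex combination of $z_1,\dots,z_i$, we have $Z\le N+2$. Choose a grid value $\zeta$ with $Z\le\zeta\le2(Z+\sqrt{V_I})$. Then
$$\sum_I\langle z_t-w,\gamma_t\bar g_t-s_t\rangle\le\zeta Y.$$
Expanding $\|z_t-s_t-w\|^2$ and summing proves (9). ∎

**Lemma 8 (Suffix averages).** *Work on the event of Lemma 7, and fix $1\le m\le j\le N$. Put $S_i=\sum_{t=i}^j\gamma_t$ and $A_i=S_i^{-1}\sum_{t=i}^j\gamma_tF_t$. Suppose that $D_{j+1}\le100\kappa S_m$ and that, for some $\omega\ge0$,*
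$$\tfrac12\|u_i\|^2-\sum_{k=i}^t\gamma_k\langle\bar g_k,u_k\rangle\le\omega S_i\qquad(i\le m,\ \ i-1\le t\le j).\tag{10}$$
*Then $A_m\le C\big(\min\{F_1,1/(\gamma_0j)\}+\ell^4\kappa+\ell\omega\big)$.*

**Proof.** For $i\le m$, (8) gives $V_{[i,j]}\le109\kappa S_i$. Let $Z=\max_{i\le t\le j+1}\|z_t-x_i\|$. By convexity, (9) with $w=x_i$, and (10),
$$\tfrac12\|z_{t+1}-x_i\|^2+\sum_{k=i}^t\gamma_kF_k\le(F_i+\omega+C\ell\kappa)S_i+C\ell\sqrt{\kappa S_i}\,Z$$
for $i-1\le t\le j$. Maximizing over $t$ gives $Z^2\le C(F_i+\omega+\ell^2\kappa)S_i$. Now take $t=j$ and apply Young's inequality:
$$A_i\le(1+1/\ell)F_i+\epsilon,\qquad\epsilon:=2\omega+C\ell^3\kappa .$$
The same calculation with $i=1$ and $w=x^\star$ gives $A_1\le C(1/S_1+\omega+\ell^2\kappa)$, where $S_1\ge\gamma_0j$.

Put $\bar A_i=A_i+\ell\epsilon$, so that $F_i+\ell\epsilon\ge(1-1/\ell)\bar A_i$. The identity $S_iA_i=\gamma_iF_i+S_{i+1}A_{i+1}$ yields
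$$\bar A_{i+1}\le\Big(1+\frac{\gamma_i}{\ell S_{i+1}}\Big)\bar A_i\qquad(i<m).$$
Either $\gamma_i=\gamma_0\le S_{i+1}$, or admissibility gives $8\kappa\gamma_i\le D_{i+1}\le109\kappa S_{i+1}$. In both cases $S_i\le15S_{i+1}$. Hence
$$\sum_{i<m}\frac{\gamma_i}{S_{i+1}}\le15\log\frac{S_1}{S_m}\le15\log\frac N{\gamma_0}\le15\ell .$$
So $\bar A_m\le e^{15}\bar A_1$, and the two bounds on $A_1$ finish the proof. ∎

## D Proof of the Time-Uniform Upper Bound

In an epoch that is not skipped, (5) gives
$$\rho\le\ell^{-4},\qquad\rho=\kappa(8n)^\alpha,\qquad\kappa\le1,\qquad\ell n\le N/8,\qquad\gamma_{t+1}\ge(1-1/n)\gamma_t .$$
The steps are admissible. Indeed, if $\gamma_t>\gamma_0$, then $16\kappa\gamma_t=2D_t/n\le D_t$ and $\gamma_t^{p-1}D_t^{1-p/2}\le\rho^p(8\kappa n)^{1-p}=\kappa$.

**Lemma 9 (One epoch).** *Put $b=\ell^9\kappa$, and suppose $\|x_1-x^\star\|\le2$ and $F_1\le b/\sqrt\ell$. With probability at least $1-\delta/(4N)$,*
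$$\max_{t\le N+1}F_t\le b,\qquad F_{N+1}\le\frac{Cb}\ell,\qquad\max_{t\le N+1}\|x_t-x^\star\|^2\le\|x_1-x^\star\|^2+\frac C{\ell^2}.$$

**Proof.** *An energy inequality.* Set $x_0=x_1$. Then $u_t=H(x_t-x_{t-1})$ and $u_{t+1}=\frac H{H+1}(u_t-s_t)$. Convexity gives
$$H(F_t-F_{t-1})\le\langle\bar g_t,u_t\rangle.\tag{11}$$
Define
$$K_t=\frac{\|u_t\|^2}{2H\gamma_t},\quad E_t=F_{t-1}+\Big(1+\frac1H\Big)K_t,\quad r_t^2=8\kappa n\gamma_t,\quad\chi_t=\min\Big\{1,\frac{r_t^2}{\|s_t\|^2}\Big\},$$
with $\chi_t=1$ if $s_t=0$. We have $\gamma_{t+1}\ge\frac H{H+1}\gamma_t$ and $\gamma_{t+1}\ge\gamma_t\|s_t\|^2/r_t^2$. Therefore
$$\Big(1+\frac1H\Big)K_{t+1}\le\frac{\chi_t\|u_t-s_t\|^2}{2H\gamma_t}.$$
Combining this with (11),
$$E_{t+1}\le E_t-\frac{K_t}H+\frac{\langle u_t,\gamma_t\bar g_t-\chi_ts_t\rangle}{H\gamma_t}+\frac{\min\{\|s_t\|,r_t\}^2}{2H\gamma_t}.$$

Since $8\kappa n\gamma_0=\rho^{q+1}$, we have $r_t\le\rho$, and hence $(\gamma_t/r_t)^p\le1/(8n)$. Also $r_t^2/(H\gamma_t)=8\ell^4\kappa\le b/\ell^4$. Apply Lemma 6 on all intervals of length at most $\ell n$, with
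$$y_t=\chi_ts_t,\qquad h_t=\operatorname{clip}\Big(\frac{\ell^2r_tu_t}{2bH\gamma_t},1\Big).$$
Except with probability $\delta/(8N)$, both sums of that lemma are at most $2\ell$ on each such interval. We work on this event and on the event of Lemma 7.

The clipping in $h_t$ is inactive when $K_t\le b$. So if $K_t\le b$ on an interval $[i,T]$ of length at most $\ell n$, then
$$E_{T+1}+\frac1H\sum_{t=i}^TK_t\le E_i+\frac{5b}\ell.\tag{12}$$

*Induction.* We have $E_1=F_1\le b$. Suppose $E_t\le b$ for all $t\le T$, where $T\le N$. If $T\le\ell n$, then (12) with $i=1$ gives $E_{T+1}\le b$.

Now let $T>\ell n$. The ratio of any two step sizes is at most $1/\gamma_0\le e^\ell$. Thus some $m\in\{T-n,\dots,T-\ell n\}$ has $\gamma_{m+n}\le e\gamma_m$. Put $j=m+n-1$ and use the notation of Lemma 8. For $m\le t\le j+1$ we have $\gamma_m/4\le\gamma_t\le4e\gamma_m$. Consequently
$$S_m\ge n\gamma_m/4,\qquad D_{j+1}\le8\kappa n\gamma_{j+1}\le100\kappa S_m .$$
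Since $\gamma_k-\gamma_{k+1}\le\gamma_k/n$, we also have
$$\gamma_t\le\gamma_{j+1}+S_i/n\le CS_i/n\qquad(i\le m,\ \ i\le t\le j).\tag{13}$$

The numbers $Q_k=b-F_k$ lie in $[0,b]$ for $k<T$. For $t<T$, (11) and summation by parts give
$$-\sum_{k=i}^t\gamma_k\langle\bar g_k,u_k\rangle\le H\sum_{k=i}^t\gamma_k(Q_k-Q_{k-1})\le Hb\Big(\gamma_t+\frac1n\sum_{k=i}^t\gamma_k\Big).\tag{14}$$
Upward jumps of the step size enter here with a favorable sign, however large they are. Since $\frac12\|u_i\|^2\le Hb\gamma_i$, inequalities (13) and (14) verify (10) with $\omega=CHb/n=Cb/\ell^4$.

For $m\le t\le j$, (12) gives $E_{T+1}\le F_t+2K_{t+1}+5b/\ell$. It also gives $\sum_{t=m}^jK_{t+1}\le2Hb$. Average over $t$ with the weights $\gamma_t/S_m\le C/n$ and apply Lemma 8:
$$E_{T+1}\le A_m+\frac{Cb}\ell\le C\min\Big\{F_1,\frac1{\gamma_0j}\Big\}+\frac{Cb}\ell\le b .$$
This closes the induction.

*The end of the epoch.* For $T=N$ we have $j\ge N/2$, so $1/(\gamma_0j)\le2b/\ell$. Thus $F_N\le E_{N+1}\le Cb/\ell$. Since $f$ is $1$-Lipschitz,
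$$F_{N+1}\le F_N+\|u_{N+1}\|/H\le F_N+\sqrt{2b\kappa}\le Cb/\ell .$$

*The radius.* By (7), (8) and Lemma 7, $\kappa\sum_{t\le N}\gamma_t\le C\ell^{-7}$. Also $\kappa n\gamma_t\le\rho^2\le\ell^{-8}$. Inequality (14) now holds for all $t\le N$, and since $Hb=\ell^5\kappa n$, its right side is at most $C\ell^{-2}$.

Let $Z=\max_{t\le N+1}\|z_t-x^\star\|$. Then (9) gives
$$Z^2\le\|x_1-x^\star\|^2+C\ell^{-3}Z+C\ell^{-2}.$$
Hence $Z\le3$, and the last two terms are at most $C\ell^{-2}$. Each $x_t$ is a convex combination of the $z_i$, which proves the last claim. ∎

**Proof of Theorem 2.** We apply Lemma 9 to successive epochs. The failure probabilities sum to at most $\delta/2$. The increments $C/\ell^2$ sum to at most $1$ for large $c_0$, so the iterates stay in $\mathcal B$ and $F_t\le2$.

Next we check the condition $F_1\le b/\sqrt\ell$. The first epoch is skipped, so there are two cases.

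- If the preceding epoch was run, then $\ell$ has grown by a factor of at most $2$, $H$ by at most $4$, and $\rho$ by at most $2$. So $\kappa$ has fallen by a factor of at most $32$, and Lemma 9 gives $F_1\le Cb/\ell$.
- If the preceding epoch was skipped, then $N<16\ell^{4q}$. Thus $\kappa\ge\ell^{-6}/4$ and $b/\sqrt\ell\ge2\ge F_1$.

In an epoch that is run, $H\ge N^a/(16\ell^{4q})$. This gives $\ell^8\rho N\ge N^{(q+a)/(q+1)}$, so $b\le\ell^9N^{-\varphi(a)}$. In a skipped epoch, $N<8\ell^{4q}$, so $\ell^9N^{-\varphi(a)}\ge2$. Since $N\le t<2N$, the theorem follows. ∎

## E Proof of the Time-Uniform Lower Bound

**Proof of Theorem 3.** By decreasing $r$ and increasing $C$, we may assume that the envelope is $b_t=Ct^{-r}$ with $r^\star(a)<r<\alpha$. For large $N$, put $M=M_N$ and
$$\mu=b_N\log N,\qquad\pi=(4\mu)^q,\qquad\pi'=\frac1{M\log N},\qquad\theta=\frac{(\pi')^\alpha}4 .$$
Because $a\alpha\le\varphi(a)<r<\alpha$, we have $\theta\ge4\mu$ and $A:=\mu/\pi\le N$.

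*The instances.* Let $h(v)=\int_0^v\min\{\theta,s_+\}\,ds$ in the smooth class. In the Lipschitz class let $h(v)=\theta v_+$, with $h'(0)=0$. For $y\in[0,1/2]$, define
$$f_y(x)=-\mu x+h(x-y),\qquad g_t=-AY_t+h'(x_t-y)\,Y_t'/\pi' .$$
Here $Y_t$ and $Y'_t$ are independent Bernoulli variables with means $\pi$ and $\pi'$. The oracle is unbiased, and $g_t$ is a subgradient of a convex sample loss. Each of its two terms has $L^p$ norm at most $1/4$, so Assumption 2 holds with $\sigma=1$. The minimizer lies in $[y,y+\mu]$, so Assumption 1 holds.

For $x\le y$, the gap is at least $\mu(y-x)$. For $x=y+v>y$, it is at least $h(v)-\mu v$. This exceeds $b_t$ whenever $v>w_t$, where
$$w_t=4b_t/\theta\ \ \text{(Lipschitz)},\qquad w_t=4b_t/\theta+2\sqrt{b_t}+4\mu\ \ \text{(smooth)}.$$
In the smooth case we used $h(v)\ge\frac12v\min\{v,\theta\}$.

*Few walls are safe.* Let $X_t$ be the run of the rule on the gradients $-AY_t$, and put $U_t=\max_{i\le t}X_i$. Let $\mathcal S$ be the union of the following intervals:

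- $[U_{N+1},U_{N+1}+1/\log N]$;
- $[U_t,U_{t+1})$ for each idle round $t\le N$;
- $[U_{j'}-w_j,U_{j'})$ for each $j\le N$ with $Y_j=1$, where $j'=\min\{j+M,N+1\}$.

The expected length of $\mathcal S$ is at most $1/\log N+1/N+\pi\sum_{j\le N}w_j$. The terms $4b_j/\theta$ contribute at most $N^{1+a\alpha-r(q+1)+o(1)}$. The extra terms in the smooth class contribute at most $N^{1-r(q+1/2)+o(1)}$. These contributions tend to zero because $r>r^\star(a)$. By Fubini's theorem, some deterministic $y\in[0,1/2]$ has $\mathbb P(y\in\mathcal S)=o(1)$.

*Coupling.* Run the rule on $f_y$ with the same seed and the same $Y_t$, and suppose $y\notin\mathcal S$. If $y\ge U_{N+1}$, the two runs coincide through $x_{N+1}$, and the final gap exceeds $\mu/\log N=b_N$.

Otherwise $U_\tau\le y<U_{\tau+1}$ for some $\tau\le N$. Round $\tau$ is not idle, so $Y_j=1$ for some $j\in(\tau-M,\tau]$. Then $y<U_{j'}$, and $y\notin\mathcal S$ forces $U_{j'}>y+w_j$. Thus $X_{t+1}>y+w_j\ge y+w_t$ for some $t\in[\tau,\tau+M)$.

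The two runs agree through $x_{t+1}$ unless $Y_i'=1$ for some $i\in(\tau,\tau+M)$. Since $\tau$ is independent of $(Y_i')$, this has probability at most $M\pi'=o(1)$. The envelope therefore fails with probability $1-o(1)$. ∎

**Remark 10 (Averaged outputs).** Suppose the rule queries $x_t$ but reports $\hat x_t$. Assume that on the histories of Definition 1(1), for $t\le N+1$,
$$\hat x_t\le\max_{i\le t}x_i\le\hat x_{t+M_N}+1/N.$$
Then Theorem 3 holds for $\hat x_t$. In the proof, add $1/N$ to each $w_j$ and keep the coupling for $2M$ rounds after $\tau$.

The condition holds for sliding or exponential averages, with window $O(t^a)$, of the iterates of (2) with $P_t\succeq0$. On these histories those iterates are nondecreasing and polynomially bounded.

## F Proofs of the Fixed-Time Upper Bounds

### F.1 Proof of Theorem 4

Call round $t$ *calm* if $D_t\le16\kappa^2$. In any other round,
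$$\gamma_0<\gamma_0\rho^{1-q}\le\gamma_t\le\kappa,\qquad\gamma_t^{p-1}D_t^{1-p/2}=\kappa.$$
Hence (6) is admissible, and $u_t=0$. By (8) and (9), each epoch increases the squared distance to $x^\star$ by at most $C\ell^{-3}$. So, except with probability $\delta/4$, the event of Lemma 7 holds in every epoch that is run, and the iterates stay in $\mathcal B$.

*A given round is likely to be calm.* Fix $j\le N$, and append a dummy round $N+1$ with zero gradient. For $i<t$, let $\mathcal A_{i,t}$ be the event that round $i$ is calm and rounds $i+1,\dots,t$ are not. This event is determined before $g_t$ is drawn.

Put $e_t=\mathbb E[D_t^{p/2};\mathcal A_{i,t}]$. On $\mathcal A_{i,i+1}$ we have $D_{i+1}=\|s_i\|^2$, so $e_{i+1}\le\gamma_0^p$. By (7) and $\mathbb E_{t-1}\|s_t\|^p\le\gamma_t^p$,
$$0\le e_{t+1}\le e_t-3\gamma_0^p\rho^{-q}\,\mathbb P(\mathcal A_{i,t}).$$
The events decrease in $t$, so $(j+1-i)\,\mathbb P(\mathcal A_{i,j+1})\le\rho^q/3$. Round $1$ is calm. Summing over $i\le j$ shows that round $j+1$ fails to be calm with probability at most $\ell\rho^q\le\delta/4$.

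*A calm round has a small gap.* Suppose round $j+1$ is calm. In the notation of Lemma 8, let $m$ be the largest index with $S_m\ge\kappa$, or $m=1$ if there is none. Then $S_m\le2\kappa$, and $V_{[m,j]}\le34\kappa^2$ by (8).

Let $Z=\max_{m\le t\le j+1}\|x_t-x_m\|$. Inequality (9) and $\|\bar g_t\|\le1$ give $Z^2\le C\ell\kappa(Z+\kappa)$. So $Z\le C\ell\kappa$, and $F_{j+1}\le F_t+C\ell\kappa$ for every $t\in[m,j]$. It follows that
$$F_{j+1}\le C\big(\min\{F_1,1/(\gamma_0j)\}+\ell^4\kappa\big).\tag{15}$$
If $S_m\ge\kappa$, this uses Lemma 8 with $\omega=0$. Otherwise it uses $m=1$, $F_1\le2$ and $\gamma_0j<1$.

*Conclusion.* Apply (15) at the end of the preceding epoch, where $1/(\gamma_0N)=\ell^8\kappa$, and again at the target round. In a skipped epoch, $F_t\le2\le\ell^8\kappa$, and the first epoch starts with $F_1\le1$. Since $\kappa\le\delta^{-\alpha^2}N^{-\alpha}$, the theorem follows. The total failure probability is at most $3\delta/4$. ∎

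### F.2 Sufficiency in Theorem 5

Write $r^\star=r^\star(a)$. The curves $t^{-r^\star}$ and $\delta^{-\alpha^2}t^{-\alpha}$ cross at $t_\delta=\delta^{-\alpha^2/(\alpha-r^\star)}$. Let $N_0$ be the least power of two with $N_0\ge t_\delta$.

Before round $N_0$, run whichever of (3) and Theorem 2 attains $r^\star$. From round $N_0$ on, run the epochs of Theorem 4 with $R$ replaced by $R\log(200/\delta)$. Use confidence $\delta/2$ in both phases.

The gap at the switch is $\tilde O(\delta^{-\alpha^2}N_0^{-\alpha})$, so (15) also covers the first new epoch. At each fixed time, the error is therefore
$$\tilde O\big(\min\{t^{-r^\star},\delta^{-\alpha^2}t^{-\alpha}\}\big).$$
Bounding the minimum by a weighted geometric mean gives $\tilde O(\delta^{-c^\star(r,a)}t^{-r})$. This family has span memory $t^a$ uniformly in $\delta$. It is gradient-only when the first phase uses (3). ∎

## G Proof of the Fixed-Time Lower Bound

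Suppose the guarantee in Theorem 5 holds with $c<c^\star(r,a)$. Write $r^\star=r^\star(a)$ and $\nu=(\alpha-r^\star)/\alpha^2\in(0,1)$. Choose $u$ with $r^\star<u<r-c\nu$, so that $a\alpha<u<\alpha$. For a large power of two $N$, set
$$\delta=N^{-\nu},\quad b=N^{-u},\quad b_t=b\sqrt{N/t},\quad\mu=8b,\quad\pi=(4\mu\log N)^q,\quad M=M_N .$$
Call round $t\le N$ *bad* if $f(x_{t+1})-f^\star>b_t$. The assumed envelope is at most $b_t$, so each round is bad with probability at most $\delta$.

Let $m_0$ be the least power of two that is at least $\max\{2,M,\delta/\pi\}$. In the smooth class, require also $m_0\ge b^{-q/2}$. Let $m_1$ be the least power of two that is at least $b^{-q}$. For large $N$,
$$m_0\le m_1\le N/4,\qquad\pi M=o(1),\qquad\Xi:=2(1+\pi m_1)=N^{o(1)} .$$
Let $\mathcal M$ be the set of powers of two in $[m_0,m_1]$, and put $\theta_m=m^{-\alpha}/4$.

*The instance.* Write $x=(\xi,y)$. Here $\xi\in\mathbb R$, and $y$ has coordinates $(j,m)$ with $1\le j\le N^3$ and $m\in\mathcal M$. Let $\varepsilon=1$ in the smooth class and $\varepsilon=0$ in the Lipschitz class. Define
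$$f(\xi,y)=\max_{|v_0|\le\mu}\Big\{v_0(\xi-1)-\frac\varepsilon2v_0^2\Big\}+\max_{\sum|v_{j,m}|/\theta_m\le1}\Big\{\langle v,y\rangle-\frac\varepsilon2\|v\|^2\Big\}.$$
This function is convex and $1$-Lipschitz, and it is $1$-smooth if $\varepsilon=1$. Its minimum is $0$, attained at $(1,0)$. Moreover,
$$f\ge\mu|\xi-1|-\mu^2/2,\qquad f\ge\theta_m|y_{j,m}|-\varepsilon\theta_m^2/2 .\tag{16}$$

At a point with least-norm subgradient $(v_0,v)$, the oracle gives one of the following responses.

- With probability $\pi$, it returns a *spike* $\pi^{-1}(v_0e_0\pm\mu\sum_me_{J,m})$, with $J$ and the sign uniform and independent.
- For each $(j,m)$, with probability $|v_{j,m}|/(m\theta_m)\le1/m$, it *reveals* that coordinate by returning $m\theta_m\operatorname{sign}(v_{j,m})e_{j,m}$.
- Otherwise it returns $0$.

The first two kinds of response have total probability at most $\pi+1/2\le1$, and the oracle is unbiased. Each kind contributes at most $4^{-p}$ to $\mathbb E\|g\|^p$, so Assumption 2 holds with $\sigma=1$. All responses have norm at most $N$.

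*The required progress.* By span memory, we can write measurably
$$x_{t+1}-x_t=\sum_{t-M<i\le t}c_{t,i}\,g_i+\epsilon_t,\qquad\sum_{t\le N}\|\epsilon_t\|\le1/N .$$
Call a spike *fresh* if its index $J$ occurs in no earlier response. For a fresh spike in round $i<N/2$, put $\Delta_i=(\mu/\pi)|\sum_tc_{t,i}|$. For other $i$, put $\Delta_i=0$. The value $\Delta_i$ is known by the end of round $i+M-1$.

With probability $1-o(1)$, all spikes up to round $N$ are fresh, none occurs in $(N/2-M,N/2]$, and round $N/2$ is not bad. On this event (16) forces $\xi_{N/2+1}>1/2$. Only spikes have a $\xi$-component, and $|v_0|\le\mu$. Hence
$$\mathbb E\sum_{i<N/2}\min\{1,\Delta_i\}\ge\tfrac14 .\tag{17}$$

*Long moves create bad rounds.* Fix a power of two $n\le N/4$ and a scale $m\in\mathcal M$, and put $w_m=3b_n/\theta_m=12b_nm^\alpha$. For a spike in round $i\in[n,2n)$ with index $J$, call a later round *disturbing* if it is a spike or reveals $(J,m)$. Given the past, this has probability at most $\pi+1/m\le\Xi/(2m)$.

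Let $\mathcal E_i$ be the event that $\Delta_i>w_m$ and no round in $(i,i+M)$ is disturbing. Given $\mathcal E_i$, with probability at least $1/2$, none of the next $\lfloor m/\Xi\rfloor$ rounds is disturbing either.

In that case $|y_{J,m}|>w_m-1/N$ after round $i+M-1$ and after each of those further rounds. Since $1/N\le b$ and $\varepsilon\theta_m^2\le b$, (16) shows that all of these rounds are bad. There are at least $m/\Xi$ of them.

These stretches are disjoint for different $i$, because each ends before the next spike. They lie in a fixed set of at most $n+m$ rounds within $[1,N]$. Counting bad rounds gives
$$\sum_{n\le i<2n}\mathbb P(\mathcal E_i)\le\frac{2\Xi(n+m)\delta}m.$$
The probability that round $i$ is a spike and some round in $(i,i+M)$ is disturbing is at most $\pi M\Xi/m$. Using $M\le m_0$ and $\delta\le\pi m_0$, we obtain
$$\sum_{n\le i<2n}\mathbb P(\Delta_i>w_m)\le\Xi\Big(\frac{3n\pi m_0}m+2\delta\Big).\tag{18}$$

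*The contradiction.* Since $w_{2m}\le2w_m$ and $w_{m_1}\ge1$,
$$\min\{1,\Delta_i\}\le w_{m_0}\mathbf 1\{i\text{ is a spike}\}+\sum_{m\in\mathcal M}\min\{1,2w_m\}\,\mathbf 1\{\Delta_i>w_m\}.$$
Take expectations and apply (18), using $w_mm_0/m\le w_{m_0}$ and $nb_n\le Nb$. Summing over the $O(\log^2N)$ pairs $(n,m)$ bounds the left side of (17) by
$$N^{o(1)}\big(Nb\pi m_0^\alpha+\delta\big).$$
By the choice of $m_0$, up to a factor $N^{o(1)}$, the quantity $Nb\pi m_0^\alpha$ is at most the largest of
$$N^{1+a\alpha-u(q+1)},\qquad N^{1-uq-\nu\alpha}=N^{q(r^\star-u)},\qquad\varepsilon N^{1-u(q+1/2)} .$$
Each tends to zero polynomially because $u>r^\star$, and so does $\delta$. This contradicts (17) and completes the proof of Theorem 5. ∎
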